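\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Rank-One Criterion\\ for Universal BIC = DIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer (2026) shows that a finite utility domain makes Bayesian and dominant-strategy incentive compatibility payoff-equivalent, in all finite environments with transfers and independent full-support priors, exactly when its incentive rank is at most one. I give a short, self-contained proof. At higher rank, the counterexample is a Vickrey--Clarke--Groves mechanism with an entry fee.
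\end{abstract}

\section{Introduction}

Under Bayesian incentive compatibility (BIC), honesty is a best reply on average. Under dominant-strategy incentive compatibility (DIC), it is a best reply whatever the others say. For which preferences can a designer always pass from the first to the second while keeping interim utilities and expected surplus intact?

\citet{whitmeyer} settles this question for a utility function \(u\) on finitely many types and prizes. The passage is possible in every finite social-choice environment, under every independent full-support prior, if and only if
\[
u(t,x)=M(t)f(x)+m(t)+g(x)
\]
for some real functions \(M,m,f,g\). In his terms, the \textit{incentive rank} is at most one. His proof of necessity starts from a numerical three-type mechanism, combines eight incentive constraints to bound the surplus of its DIC rivals, and reaches the remaining types through a sequence of priors and a compactness argument. His proof of sufficiency is a reduction to a theorem of \citet{ggkms}.

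I prove the full theorem more directly. For necessity, I let a buyer and a seller trade through a Vickrey--Clarke--Groves (VCG) mechanism, and I charge the buyer a fee that takes the whole expected rent of one type. Because the mechanism is efficient, any replacement must be efficient too. But efficiency and dominant strategies together leave that type a positive rent. The argument runs on the whole type space from the start, with no surplus calculation and no limit of mechanisms.

For sufficiency, I use the least-squares allocation rule of \citet{ggkms} and get its monotonicity by adding two first-order conditions. Types need not be merged, and the only outside result I invoke is linear-programming duality.

\section{Environment and universal robustifiability}

The model and terminology are those of \citet{whitmeyer}. A \textit{utility domain} \((T,X,u)\) has finite sets \(T\) of types and \(X\) of prizes and a function \(u\colon T\times X\to\R\), extended linearly to signed measures on \(X\). A \textit{finite social-choice environment} adds finite sets \(I\) of agents and \(\A\) of alternatives, where alternative \(a\) gives agent \(i\) a lottery \(\lambda_i(a)\in\Delta(X)\). Types are drawn independently from full-support priors \(\pi_i\) on \(T\), and \(\E\) denotes expectation under these priors.

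A mechanism \((q,p)\) maps each report profile \(\hat t\in T^I\) to a distribution \(q(\hat t)\in\Delta(\A)\) and payments \(p_i(\hat t)\in\R\). Agent \(i\) of type \(t_i\) then has payoff
\[
\sum_{a\in\A}q^a(\hat t)\,u(t_i,\lambda_i(a))-p_i(\hat t).
\]
The mechanism is DIC if \(\hat t_i=t_i\) maximizes this payoff for all \(i\), \(t_i\), and \(\hat t_{-i}\). It is BIC if, for all \(i\) and \(t_i\), the report \(\hat t_i=t_i\) maximizes the expected payoff against truthful opponents. The expected payoff from truth-telling is the type's \textit{interim utility}. Two mechanisms are \textit{payoff-equivalent} if they agree on all interim utilities and on expected gross surplus, \(\E\sum_{a}q^a(t)\sum_{i}u(t_i,\lambda_i(a))\).

\begin{definition}
A domain is \textit{universally robustifiable} if each BIC mechanism is payoff-equivalent to some DIC mechanism, whatever the finite environment and the independent full-support prior.
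\end{definition}

\section{Incentive rank}

Given baselines \(t_0\in T\) and \(x_0\in X\), form the matrix
\[
D^{t_0,x_0}(t,x)\coloneqq u(t,x)-u(t,x_0)-u(t_0,x)+u(t_0,x_0).
\]
Its rank is the \textit{incentive rank} \(r(u)\).\footnote{The baselines do not matter. Row \(t\) is the image of \(u(t,\cdot)-u(t_0,\cdot)\) under a linear map whose kernel is the constant functions. So the rank is the dimension of the affine hull of the functions \(u(t,\cdot)\), taken modulo constants.} A \textit{utility triangle} is a tuple \((t_0,t_1,t_2;x_0,x_1,x_2)\) of three types and three prizes, and its \textit{determinant} is \(\det\big(D^{t_0,x_0}(t_j,x_k)\big)_{j,k=1,2}\).

\begin{theorem}[\citealp{whitmeyer}, Theorem 3.2]\label{thm:main}
For a utility domain \((T,X,u)\), these four statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item the domain is universally robustifiable;
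\item \(r(u)\le1\);
\item there are \(M,m\colon T\to\R\) and \(f,g\colon X\to\R\) with
\begin{equation}\label{eq:factor}
u(t,x)=M(t)f(x)+m(t)+g(x)\quad\text{for all }t\text{ and }x;
\end{equation}
\item no utility triangle has a nonzero determinant.
\end{enumerate}
When \(r(u)\ge2\), two agents and three alternatives suffice for failure: in some such environment, under some independent full-support prior on \(T^2\), a BIC mechanism with a deterministic allocation rule is payoff-equivalent to no DIC mechanism, randomized or not. The lotteries \(\lambda_k^+\) and \(\lambda_k^-\) that alternative \(k\) gives the two agents can be taken to satisfy \(\lambda_k^++\lambda_k^-=2\lambda^\circ\), with \(\lambda^\circ\in\Delta(X)\) independent of \(k\).
\end{theorem}

The equivalence of (ii)--(iv) is elementary linear algebra. Sections \ref{sec:suff} and \ref{sec:nec} connect these conditions to (i), and Section \ref{sec:proof} assembles the pieces.

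\section{Sufficiency}\label{sec:suff}

Assume \eqref{eq:factor}, and fix an environment and a prior. The term \(m\) affects neither incentives nor comparisons between mechanisms, so I drop it. Agent \(i\) of type \(r\) then values \(\alpha\in\Delta(\A)\) at \(M(r)f_i(\alpha)+g_i(\alpha)\), where \(f_i\) and \(g_i\) are the linear functions on \(\R^\A\) that give the expectations of \(f\) and \(g\) under her lottery. For an allocation rule \(q\), write
\[
F_i(r)\coloneqq\E f_i(q(r,t_{-i})).
\]
I first make the ranking of reports by \(F_i\) hold against every \(t_{-i}\), and then construct payments.

The first step uses the multiplier rule for linear constraints: if \(Z\) is a polytope and \(z^*\) minimizes a differentiable function \(J\) on \(\{z\in Z:Bz=b\}\), then some vector \(\mu\) satisfies \((\nabla J(z^*)-B^\top\mu)\cdot(z-z^*)\ge0\) for all \(z\in Z\).\footnote{The feasible set is convex, so \(z^*\) also minimizes \(z\mapsto\nabla J(z^*)\cdot z\) on it. Duality for this linear program supplies \(\mu\).}

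\begin{lemma}\label{lem:monotone}
For every allocation rule \(q\) there is an allocation rule \(\tilde q\), with the same functions \(F_i\) and with \(\E\tilde q=\E q\), such that for all \(i\), \(r\), \(r'\), and \(t_{-i}\),
\[
F_i(r)\ge F_i(r')\quad\Longrightarrow\quad f_i(\tilde q(r,t_{-i}))\ge f_i(\tilde q(r',t_{-i})).
\]
\end{lemma}

\begin{proof}
The allocation rules with the same \(F_i\) and the same mean as \(q\) form a nonempty compact set. Let \(\tilde q\) minimize \(\frac12\E\sum_jf_j(\tilde q(t))^2\) on it. Apply the multiplier rule with \(Z\) the set of all allocation rules. Write \(\pi_j(r)\mu_j(r)\) for the multiplier on the constraint that fixes \(F_j(r)\), and \(\nu\in\R^\A\) for the multiplier on the mean. Varying the rule at a single profile \(t\) and dividing by \(\prod_j\pi_j(t_j)>0\) gives
\[
\sum_{j\in I}\big[f_j(\tilde q(t))-\mu_j(t_j)\big]\,f_j(\alpha-\tilde q(t))\ \ge\ \nu\cdot(\alpha-\tilde q(t))
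\quad\text{for all }\alpha\in\Delta(\A).
\]
Let \(t=(r,t_{-i})\), \(t'=(r',t_{-i})\), and \(d_j\coloneqq f_j(\tilde q(t)-\tilde q(t'))\). Add the inequality at \(t\), with \(\alpha=\tilde q(t')\), to the inequality at \(t'\), with \(\alpha=\tilde q(t)\). All multipliers but agent \(i\)'s cancel, leaving
\[
\big(\mu_i(r)-\mu_i(r')\big)\,d_i\ \ge\ \sum_{j\in I}d_j^2\ \ge\ d_i^2 .
\]
So whenever \(d_i\) is nonzero it has the sign of \(\mu_i(r)-\mu_i(r')\), which does not depend on \(t_{-i}\). If \(d_i<0\) for some \(t_{-i}\), then its mean \(F_i(r)-F_i(r')\) is therefore negative.
\end{proof}

\begin{proposition}\label{prop:suff}
A domain that satisfies \eqref{eq:factor} is universally robustifiable.
\end{proposition}

\begin{proof}
Let \((q,p)\) be BIC and take \(\tilde q\) from Lemma \ref{lem:monotone}. Both rules generate the surplus \(\sum_i\big(\E[M(t_i)F_i(t_i)]+g_i(\E q)\big)\).

Fix \(i\) and put \(P(r)\coloneqq\E[p_i(r,t_{-i})-g_i(q(r,t_{-i}))]\). Type \(r\) expects \(M(r)F_i(r')-P(r')\) from reporting \(r'\), so BIC says that, for all \(r\) and \(r'\),
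\[
M(r')\big(F_i(r)-F_i(r')\big)\le P(r)-P(r')\le M(r)\big(F_i(r)-F_i(r')\big).
\]
Hence the types can be listed as \(r_1,\dots,r_n\) with both \(M\) and \(F_i\) nondecreasing, and for \(k\ge2\) there is \(\theta_k\in[M(r_{k-1}),M(r_k)]\) with
\[
P(r_k)-P(r_{k-1})=\theta_k\big(F_i(r_k)-F_i(r_{k-1})\big).
\]
Given \(t_{-i}\), the numbers \(y_k\coloneqq f_i(\tilde q(r_k,t_{-i}))\) are nondecreasing by Lemma \ref{lem:monotone}. Charge
\[
\tilde p_i(r_j,t_{-i})\coloneqq g_i(\tilde q(r_j,t_{-i}))+P(r_1)+\sum_{k=2}^j\theta_k(y_k-y_{k-1}).
\]
Since \(\E y_k=F_i(r_k)\), these payments reproduce \(P\), and so interim utilities are unchanged. By moving her report from \(r_{k-1}\) to \(r_k\), type \(r_j\) gains \((M(r_j)-\theta_k)(y_k-y_{k-1})\). This is nonnegative for \(k\le j\) and nonpositive for \(k>j\), so \((\tilde q,\tilde p)\) is DIC.
\end{proof}

\section{Necessity}\label{sec:nec}

\subsection{An entry-fee obstruction}

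A function \(v=(v_1,v_2)\colon T\to\R_+^2\) defines a \textit{trading problem} between a buyer (agent 1) of type \(r\in T\) and a seller (agent 2) of type \(s\in T\). Alternative \(0\) is no trade, and alternative \(k\in\{1,2\}\) is the sale of good \(k\). With \(v_0\coloneqq0\), alternative \(k\) gives the buyer gross utility \(v_k(r)\) and the seller \(-v_k(s)\). The gains from trade, and their mean over the seller's type, are
\[
G(r,s)\coloneqq\max_{k\in\{0,1,2\}}\big(v_k(r)-v_k(s)\big)\ge0
\qquad\text{and}\qquad
R(r)\coloneqq\sum_{s\in T}\pi_2(s)G(r,s).
\]

\begin{lemma}\label{lem:fee}
Fix a trading problem and an independent full-support prior. Suppose that types \(o,h,\ell\) satisfy
\begin{equation}\label{eq:hyp}
v(o)=0,\qquad v_1(\ell)<v_2(\ell)<v_2(h),\qquad R(h)\le R(r)\ \text{ whenever }v(r)\ne0.
\end{equation}
Then some BIC mechanism with a deterministic allocation rule is payoff-equivalent to no DIC mechanism.
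\end{lemma}

An example to keep in mind has just three types, with \(v(o)=(0,0)\), \(v(h)=(0,3)\), and \(v(\ell)=(1,2)\). If the seller has these types with probabilities \(\frac14,\frac12,\frac14\), then \(R(h)=R(\ell)=1\).

\begin{proof}
After reports \((\hat r,\hat s)\), choose the smallest \(k\) that maximizes \(v_k(\hat r)-v_k(\hat s)\). The seller receives \(v_k(\hat r)\). The buyer pays \(v_k(\hat s)\), plus an entry fee of \(R(h)\) if \(v(\hat r)\ne0\).

Fee aside, each agent's payoff is the gain from the chosen trade, computed from that agent's true type and the other's report, and truth-telling maximizes it. This takes care of the seller. For a buyer of type \(r\), a report with \(v(\hat r)=0\) leads to no trade and payoff zero. Any other report yields at most \(R(r)-R(h)\) in expectation, with equality if it is truthful. This number is nonnegative if \(v(r)\ne0\), by \eqref{eq:hyp}, and nonpositive if \(v(r)=0\), as then \(R(r)=0\). So the mechanism is BIC, and buyer types \(h\) and \(o\) both have interim utility zero.

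Now take any DIC mechanism with the same surplus. That surplus is first-best and the prior has full support, so the mechanism is efficient at every profile. In particular, at \((\ell,o)\) it sells good \(2\) with probability one. Let \(w(r,s)\) be the buyer's truthful payoff at \((r,s)\). Any buyer can imitate \(o\), and she values every alternative at least as much as \(o\) does. Hence
\[
w(r,s)\ge w(o,s)\quad\text{for all }r\text{ and }s.
\]
Against seller \(o\), buyer \(h\) can also imitate \(\ell\). Hence
\[
w(h,o)\ \ge\ w(\ell,o)+v_2(h)-v_2(\ell)\ >\ w(\ell,o)\ \ge\ w(o,o).
\]
Averaging over \(s\), type \(h\) has strictly higher interim utility than type \(o\). The two mechanisms are not payoff-equivalent.
\end{proof}

\subsection{Embedding the obstruction}

Suppose that the utility triangle \((t_0,t_1,t_2;x_0,x_1,x_2)\) has nonzero determinant. Place every type in the plane by setting
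\[
\xi(t)\coloneqq\big(u(t,x_1)-u(t,x_0),\ u(t,x_2)-u(t,x_0)\big).
\]
The rows of the determinant are \(\xi(t_1)-\xi(t_0)\) and \(\xi(t_2)-\xi(t_0)\), so the convex hull of \(\xi(T)\) is a polygon with nonempty interior. The example above can be found at any of its corners.

\begin{lemma}\label{lem:corner}
There are a function \(v\colon T\to\R^2_+\), affine in \(\xi\), and an independent full-support prior for which some types \(o,h,\ell\) satisfy \eqref{eq:hyp}.
\end{lemma}

\begin{proof}
Let \(\xi(o)\) be a vertex of the polygon. Leave this vertex along each of its two edges, and let \(\xi(h)\) and \(\xi(\ell)\) be the next points of \(\xi(T)\) encountered. Let \(v\) be the affine function of \(\xi\) with
\[
v(o)=(0,0),\qquad v(h)=(0,3),\qquad v(\ell)=(1,2).
\]
The polygon lies in the angle between the two edges. So \(v(T)\) lies in the cone spanned by \((0,3)\) and \((1,2)\), and hence in \(\R_+^2\).

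It remains to secure \(R(h)\le R(r)\) for types with \(v(r)\notin\{v(o),v(h)\}\). By the choice of \(h\), each such type has \(v_1(r)>0\) or \(v_2(r)>3\), and so \(G(r,h)>0=G(h,h)\). As \(T\) is finite, any independent full-support prior with \(\pi_2(h)\) close enough to one will do.
\end{proof}

\begin{lemma}\label{lem:lotteries}
Let \(v\colon T\to\R_+^2\) be affine in \(\xi\). There is a two-agent, three-alternative environment on \((T,X,u)\), with \(\lambda_k^++\lambda_k^-=2\lambda^\circ\) for a fixed lottery \(\lambda^\circ\), whose mechanisms are in bijection with those of the trading problem. The bijection leaves allocation rules unchanged and respects BIC, DIC, and payoff equivalence in both directions.
\end{lemma}

\begin{proof}
Each coordinate of \(\xi(t)\) is the utility of a signed measure of mass zero. So \(v_k(t)=u(t,z_k)-\beta_k\) for signed measures \(z_k\) of mass zero and constants \(\beta_k\), with \(z_0=0\) and \(\beta_0=0\). Let \(\lambda^\circ\) be uniform on \(X\), and take \(\varepsilon>0\) so small that all \(\lambda_k^\pm\coloneqq\lambda^\circ\pm\varepsilon z_k\) are lotteries. Alternative \(k\) gives \(\lambda_k^+\) to agent 1 and \(\lambda_k^-\) to agent 2. Then
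\[
u(t,\lambda_k^\pm)=u(t,\lambda^\circ)\pm\varepsilon\big(v_k(t)+\beta_k\big).
\]
Send the trading mechanism \((q,p_1,p_2)\) to \(\big(q,\ \varepsilon(p_1+\beta\cdot q),\ \varepsilon(p_2-\beta\cdot q)\big)\). This bijection multiplies every payoff of a type \(t\) by \(\varepsilon\) and adds \(u(t,\lambda^\circ)\), whatever the reports. Since \(\beta_k\) cancels between the agents, it also multiplies surplus by \(\varepsilon\) and adds a constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
A matrix of rank at most one has the form \(M(t)f(x)\), so the definition of \(D^{t_0,x_0}\) turns (ii) into (iii). Under (iii), \(D^{t_0,x_0}(t,x)=(M(t)-M(t_0))(f(x)-f(x_0))\) for all baselines, which gives (iv). Under (iv), all \(2\times2\) minors of \(D^{t_0,x_0}\) vanish, which gives (ii).

Proposition \ref{prop:suff} shows that (iii) implies (i). If \(r(u)\ge2\), then (iv) fails. Lemmas \ref{lem:corner} and \ref{lem:fee} then provide a trading problem, an independent full-support prior on \(T^2\), and a deterministic BIC mechanism that no DIC mechanism matches. Lemma \ref{lem:lotteries} carries this mechanism to an environment of the stated form. So (i) fails, and the remaining assertions hold.
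\end{proof}

\begin{remark}
The theorem asks for only one prior. In fact, when \(r(u)\ge2\), \textit{every} independent full-support prior on \(T^2\) admits such a counterexample, with lotteries that depend on the prior.

To see this, fix the prior and take \(v\) from the proof of Lemma \ref{lem:corner}, so that \(v_2\ge2v_1\ge0\). Let \(\ell'\) maximize \((3-v_2)/v_1\) among types with \(v_1>0\), and call the maximum \(\gamma\). Type \(\ell\) shows that \(\gamma\ge1\). Consider the trading problems \(v^c\coloneqq(v_1,v_2+cv_1)\) for \(c>0\). At \(c=\gamma\), each type with \(v(r)\notin\{v(o),v(h)\}\) has \(v^c(r)\ge(0,3)=v^c(h)\) coordinatewise, with at least one strict inequality. Hence \(G(r,s)\ge G(h,s)\) for all \(s\), strictly at \(s=h\), and so \(R(r)>R(h)\). These strict inequalities survive when \(c\) is slightly below \(\gamma\), and then \(v^c_1(\ell')<v^c_2(\ell')<3\). So \(o,h,\ell'\) satisfy \eqref{eq:hyp} for \(v^c\), and Lemmas \ref{lem:fee} and \ref{lem:lotteries} apply.
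\end{remark}

\section{Relation to the literature}

Theorem \ref{thm:main} is due to \citet{whitmeyer}. I also keep his linear algebra for (ii)--(iv), his use of two agents with opposed utilities, and his balanced lotteries \(\lambda^\circ\pm\varepsilon z_k\): Lemma \ref{lem:lotteries} is his embedding argument, applied to all types at once. The new part of the proof is Lemmas \ref{lem:fee} and \ref{lem:corner}, which replace his three-type example and his full-support extension. His BIC mechanism is inefficient, so its surplus does not determine the allocation of a DIC rival. Starting from an efficient mechanism determines that allocation at the one profile where I need it.

BIC-DIC equivalence was proved for single-object auctions by \citet{mv2010} and for linear one-dimensional social choice by \citet{ggkms}, who build on \citet{gutmann}.\footnote{\citet{kushnirliu} extend the equivalence to a class of nonlinear utilities with a one-factor form like \eqref{eq:factor}.} The least-squares program and the payments in Section \ref{sec:suff} are adapted from \citet{ggkms}. I use multipliers where they use an exchange argument. Dual descriptions of interim allocations are themselves familiar; see \citet{cdw} and \citet{goereekushnir}.

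The ingredients of the counterexample are classical as well. The payments before the fee are those of \citet{groves}. Raising VCG charges until a worst-off type has no interim rent is the idea behind \citet{krishnaperry}, and summing incentive constraints along a chain of types is standard since \citet{rochet}. Failures of equivalence in particular multidimensional settings appear in \citet{ggkms}, \citet{yao}, \citet{mv2019}, and \citet{yin}. In the failure given here, the allocation rule is itself implementable in dominant strategies. What cannot be reproduced is the division of rents among the buyer's types.

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2012)]{cdw}
Cai, Y., C. Daskalakis, and S. M. Weinberg (2012). Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. \textit{Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science}.

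\bibitem[Gershkov et~al.(2013)]{ggkms}
Gershkov, A., J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi (2013). On the equivalence of Bayesian and dominant strategy implementation. \textit{Econometrica} 81, 197--220.

\bibitem[Goeree and Kushnir(2023)]{goereekushnir}
Goeree, J. K., and A. Kushnir (2023). A geometric approach to mechanism design. \textit{Journal of Political Economy Microeconomics} 1.

\bibitem[Groves(1973)]{groves}
Groves, T. (1973). Incentives in teams. \textit{Econometrica} 41, 617--631.

\bibitem[Gutmann et~al.(1991)]{gutmann}
Gutmann, S., J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp (1991). Existence of probability measures with given marginals. \textit{Annals of Probability} 19, 1781--1797.

\bibitem[Krishna and Perry(1998)]{krishnaperry}
Krishna, V., and M. Perry (1998). Efficient mechanism design. Working paper.

\bibitem[Kushnir and Liu(2019)]{kushnirliu}
Kushnir, A., and S. Liu (2019). On the equivalence of Bayesian and dominant strategy implementation for environments with nonlinear utilities. \textit{Economic Theory} 67.

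\bibitem[Manelli and Vincent(2010)]{mv2010}
Manelli, A. M., and D. R. Vincent (2010). Bayesian and dominant-strategy implementation in the independent private-values model. \textit{Econometrica} 78, 1905--1938.

\bibitem[Manelli and Vincent(2019)]{mv2019}
Manelli, A. M., and D. R. Vincent (2019). Dominant-strategy and Bayesian incentive compatibility in multi-object trading environments. \textit{Journal of Mathematical Economics} 82.

\bibitem[Rochet(1987)]{rochet}
Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \textit{Journal of Mathematical Economics} 16, 191--200.

\bibitem[Whitmeyer(2026)]{whitmeyer}
Whitmeyer, M. (2026). Wherefore BIC = DIC? arXiv:2609.26223.

\bibitem[Yao(2017)]{yao}
Yao, A. C.-C. (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. \textit{Proceedings of the 18th ACM Conference on Economics and Computation}.

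\bibitem[Yin(2026)]{yin}
Yin, Z. (2026). Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462.

\end{thebibliography}

\end{document}
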